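# On Exact Stationary Points of Regularized Complementarity Constraints with Shifted Corners

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the existence of Lagrange multipliers for the Kadrani–Dussault–Benchakroun and Kanzow–Schwartz regularizations of a mathematical program with $q$ complementarity constraints. Existence is known under MPCC-LICQ and can fail under MPCC-MFCQ. We replace the thresholds $(t,t)$ of the $i$-th constraint by $(t+s_i,t-s_i)$. Near a feasible point satisfying MPCC-CPLD, for small $t$ and almost every $s$, all local minimizers of the subproblem are then KKT points. Near a strict local minimizer satisfying MPCC-MFCQ, the solutions of the subproblem have multipliers, with an explicit bound, for at least $(N-1)^q$ of the shifts in any grid with $N$ values per coordinate. No list of $N^q$ shifts has a better guarantee, and a list of fewer than $2^q$ shifts has none. If all thresholds and right-hand sides are perturbed, almost sure existence of multipliers needs no constraint qualification.

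**Keywords** non-linear programming · MPCC · regularization methods · Lagrange multipliers · constraint qualification

**Mathematics Subject Classification (2020)** 90C30 · 90C31 · 90C33 · 65K05

## 1 Introduction

A Mathematical Program with Complementarity Constraints (MPCC) minimizes a smooth function under constraints that include $0\le G(x)\perp H(x)\ge0$. Such programs model bilevel and equilibrium problems, and they violate the usual constraint qualifications (CQs); see [1,2]. Regularization methods replace them by a sequence of ordinary non-linear programs. Such a method needs two properties: the subproblems should have KKT points, and the limits of these points should be good stationary points of the MPCC.

For the method of Scholtes [3], MPCC-MFCQ gives multipliers at local minimizers of the subproblems, but the limits are only C-stationary [4]. The method KDB of Kadrani, Dussault and Benchakroun [5] and the method KS of Kanzow and Schwartz [6] have M-stationary limits under the weak condition MPCC-CPLD [4,6]. However, the existence of multipliers is proved there only under MPCC-LICQ, in which case local minimizers of the MPCC are S-stationary anyway. The recent disjunctive version of KS by Lämmel and Shikhman [7] also relies on MPCC-LICQ for its well-posedness.

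Replacing KKT points by ordinary approximate ones destroys the convergence to M-stationary points [8]. Dussault, Haddou, Kadrani and Migot [9] showed that the KDB subproblems of a linear example have no multipliers at their solutions. They introduced strong epsilon-stationary points, and proved that these exist near every M-stationary point once slack variables and a tolerance on the slack equations are added.

In their counterexamples the solution sits at the *corner* $G_i=H_i=t$, where the gradient of the regularized constraint vanishes. We ask whether moving the corner restores exact multipliers, and how many positions must be tried. We move it to $(t+s_i,t-s_i)$, which preserves convergence to M-stationary points. For $C^1$ data, small parameters and both methods, we obtain the following answers.

- Near a strict local minimizer satisfying MPCC-MFCQ, at least $(N-1)^q$ of the shifts in a grid with $N$ values per coordinate give multipliers at all solutions of the subproblem. A uniformly random shift gives multipliers of size $O(N/t)$ with probability at least $(1-1/N)^q$ (Theorem 4.1).
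- Near a feasible point satisfying MPCC-CPLD, almost every shift gives multipliers at all local minimizers of the subproblem (Theorem 4.2). No CQ is needed if all thresholds and right-hand sides are perturbed (Theorem 4.3).
- No list of $L$ shifts can guarantee more than $(L^{1/q}-1)^q$ successes, even for $C^\infty$ data satisfying MPCC-MFCQ (Theorem 5.1). So grids are optimal, and the shortest list that works for every such problem has exactly $2^q$ elements.

These results give exact KKT points, but they concern minimizers. The approximate points of [9] exist near all M-stationary points.

Several of our ideas have precedents. Separate parameters for separate constraints are used in [10]. Scholtes and Stöhr [11] proved that MPCC-LICQ is generic for sufficiently smooth data. Our shifts leave the ordinary constraints untouched and need not restore it. Clarke [12] used monotonicity of the value function to obtain multipliers for almost every right-hand side of an inequality-constrained program, and Theorem 4.3 adapts his argument. The count $(N-1)^q$ has the form of Ta-Shma's bound [13] for the isolation lemma [14], which concerns uniqueness of a minimum-weight set. Our proof is a dimension argument of the kind used for bootstrap percolation in [15].

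Section 2 collects definitions. Section 3 introduces the shifted regularization and verifies its convergence. Section 4 contains the existence results, Section 5 shows that the count is optimal, and Section 6 concludes.

## 2 Preliminaries

All data are continuously differentiable. Norms and distances are taken in the maximum norm.

### 2.1 Non-Linear Programming

A feasible point $x$ of

$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le0,\ h(x)=0 \tag{1}$$

is a KKT point if $\nabla f(x)+\sum_i\nu^g_i\nabla g_i(x)+\sum_i\nu^h_i\nabla h_i(x)=0$ for some $\nu$ with $\nu^g\ge0$ and $\nu_i^gg_i(x)=0$ for all $i$.

Call a set of active constraints *positively dependent* at $x$ if their gradients have a non-trivial vanishing combination with non-negative coefficients on the inequalities. MFCQ says that there is no such set. CPLD says that the gradients of every such set are linearly dependent at all points near $x$. A local minimizer satisfying CPLD is a KKT point [16].

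### 2.2 The Mathematical Program with Complementarity Constraints

Let $G,H:\mathbb R^n\to\mathbb R^q$ and consider

$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge0. \tag{2}$$

**Definition 2.1** A feasible point $x^*$ of (2) is M-stationary if

$$\nabla f(x^*)+\sum_i\lambda^g_i\nabla g_i(x^*)+\sum_i\lambda^h_i\nabla h_i(x^*)-\sum_i\lambda^G_i\nabla G_i(x^*)-\sum_i\lambda^H_i\nabla H_i(x^*)=0,$$

where $\lambda^g\ge0$, the functions that do not vanish at $x^*$ have zero multipliers, and for all $i$

$$\lambda_i^G<0\Rightarrow\lambda_i^H=0,\qquad \lambda_i^H<0\Rightarrow\lambda_i^G=0. \tag{3}$$

Given a feasible $x^*$, let $F_l$, $l\in A$, be the components of $g,h,G,H$ that vanish at $x^*$. A vector $\mu\in\mathbb R^A$ is *admissible* if $\mu_l\ge0$ for the components of $g$. A set $B\subseteq A$ is *positively dependent* at $x$ if $\sum_l\mu_l\nabla F_l(x)=0$ for some non-zero admissible $\mu$ supported in $B$.

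**Definition 2.2** The point $x^*$ satisfies

1. MPCC-LICQ if the gradients $\nabla F_l(x^*)$, $l\in A$, are linearly independent;
2. MPCC-MFCQ if $A$ is not positively dependent at $x^*$;
3. MPCC-CPLD if every set that is positively dependent at $x^*$ has linearly dependent gradients at all points near $x^*$.

Each condition implies the next, and affine constraints always satisfy the last one. The following consequence is standard.

**Lemma 2.1** *Let MPCC-CPLD hold at $x^*$. There are an open ball $V$ centered at $x^*$ and constants $\kappa,t^*>0$ with the following properties.*

1. *On $V$, the components of $g$ that do not vanish at $x^*$ are negative, and those of $G$ and $H$ that do not vanish at $x^*$ exceed $2t^*$.*
2. *A set that is positively dependent at some point of $V$ is so at $x^*$, and its gradients are linearly dependent throughout $V$.*
3. *Let $x\in V$ and $\nabla f(x)+\sum_l\mu_l\nabla F_l(x)=0$ with $\mu$ admissible. Then this equation has a solution $\mu'$ with $\|\mu'\|\le\kappa$ such that each $\mu'_l$ is zero or has the sign of $\mu_l$.*

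*Proof* Property 1 follows from continuity. By compactness, there are a ball $V$ and $\delta>0$ such that

$$\Big\|\sum_l\mu_l\nabla F_l(x)\Big\|\ge\delta\|\mu\|$$

whenever $x\in V$ and $\mu$ is admissible with a support that is not positively dependent at $x^*$. Together with MPCC-CPLD, this gives property 2 after shrinking $V$.

For property 3, as long as the gradients on the support of $\mu$ are linearly dependent, move $\mu$ along a dependence until a first component vanishes. No sign is reversed. The final vector $\mu'$ has independent gradients on its support, which is therefore not positively dependent at $x^*$. Hence $\|\mu'\|\le\sup_V\|\nabla f\|/\delta$. □

## 3 The Regularization with Shifted Corners and Its Convergence

Throughout, $\varphi$ is one of the two $C^1$ functions

$$\varphi_{KDB}(a,b)=ab,\qquad \varphi_{KS}(a,b)=\begin{cases}ab,&a+b\ge0,\\-\tfrac12(a^2+b^2),&a+b<0.\end{cases}$$

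They share the following properties.

- We have $\varphi(a,b)<0$ if $ab<0$, $\varphi(a,b)\le0$ if $ab=0$, and $\varphi(a,b)>0$ if $a,b>0$.
- The set $\{\varphi\le0\}$ is a union of closed quadrants.
- We have $\nabla\varphi(0,0)=0$, and $\varphi(a,b)=ab$ near every other zero of $\varphi$.

A *corner vector* is a vector $c=(c_1,\dots,c_q)$ with $c_i=(\alpha_i,\beta_i)\in\,]0,\infty[^2$. Given $c$ and $\bar t\ge0$, let $R(c)$ be the program

$$\begin{aligned}\min_x f(x)\ \text{ s.t. }\ &g(x)\le0,\quad h(x)=0,\quad G(x)\ge-\bar t\mathbb 1,\quad H(x)\ge-\bar t\mathbb 1,\\ &\Phi_i(x;c):=\varphi(G_i(x)-\alpha_i,\,H_i(x)-\beta_i)\le0,\quad i=1,\dots,q.\end{aligned}\tag{4}$$

Its multipliers are denoted $\nu=(\nu^g,\nu^h,\nu^G,\nu^H,\nu^\Phi)$. The distance to the $i$-th corner is $d_i(x;c):=\|(G_i(x),H_i(x))-c_i\|$.

We mostly use corners of the form

$$c_i=(t+s_i,\ t-s_i),\qquad s\in\,]-t,t[^q. \tag{5}$$

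We then call $s$ a *shift* and write $R_t(s)$, $\Phi_i(x;s)$ and $d_i(x;s)$. The methods of [5,6,9] have $s=0$. The convergence results of [4,6] carry over to (4), and we include the short argument.

**Theorem 3.1** *Let $c^k\to0$ and $\bar t_k\to0$, and let $x^k\to x^*$ be KKT points of the corresponding programs (4). Then $x^*$ is feasible for (2). If it satisfies MPCC-CPLD, it is M-stationary.*

*Proof* Feasibility holds because $\Phi_i\le0$ implies $\min(G_i-\alpha_i,H_i-\beta_i)\le0$. Fix a large $k$ and put

$$\lambda_i^G=\nu_i^G-\nu_i^\Phi(H_i(x^k)-\beta_i^k),\qquad \lambda_i^H=\nu_i^H-\nu_i^\Phi(G_i(x^k)-\alpha_i^k).$$

Then $\lambda=(\nu^g,\nu^h,\lambda^G,\lambda^H)$ solves the equation of Definition 2.1 at $x^k$. If $\lambda_i^G\ne0$, complementarity gives $G_i(x^k)\in\{-\bar t_k,\alpha_i^k\}$, so $G_i(x^*)=0$. The same holds for $H_i$.

If $\lambda_i^G<0$, then $H_i(x^k)>\beta_i^k$, so $\lambda^H_i=0$. By symmetry, (3) holds. Lemma 2.1(3) replaces $\lambda$ by a vector of norm at most $\kappa$ with the same properties. These properties pass to a cluster point. □

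The next example, due to Scheel and Scholtes [2], is the one used in [9, Example 5.1].

**Example 3.1** Consider

$$\min\ x_1+x_2-x_3\ \text{ s.t. }\ x_3\le4x_1,\ x_3\le4x_2,\ 0\le x_1\perp x_2\ge0.$$

The origin is the unique solution and satisfies MPCC-MFCQ. On the feasible set of $R_t(s)$ we have $\min(x_1,x_2)\le t+|s|$, and the objective is at least $|x_1-x_2|-2\min(x_1,x_2)$. So the unique solution of $R_t(s)$ is $(t+|s|)(1,1,4)$. For $s\ge0$, the KKT equations read

$$1-4\nu_1^g+2s\nu^\Phi=0,\qquad 1-4\nu^g_2=0,\qquad \nu_1^g+\nu_2^g=1.$$

They have no solution for $s=0$, as observed in [9]. For every $s\ne0$, by symmetry, there is a unique multiplier, with $\nu^\Phi=1/|s|$.

## 4 Existence of Exact Stationary Points

### 4.1 Counting Regular Shifts

Fix $t>0$, $\bar t\ge0$ and a closed ball $U\subset\mathbb R^n$. Let $v(s)\in\mathbb R\cup\{+\infty\}$ be the optimal value of $R_t(s)$ restricted to $U$, and let $\mathrm{Sol}_U(s)$ be the set of solutions. Let $v_\eta(s)\ge v(s)$ be the optimal value under the additional constraints $d_i(x;s)\ge\eta/2$ for all $i$. By compactness, both functions are lower semicontinuous, and finite values are attained.

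An *$(N,\eta)$-grid* is a set $S=S_1\times\dots\times S_q\subset\,]-t,t[^q$ in which each $S_i$ consists of $N\ge2$ numbers at mutual distance at least $\eta>0$. For $s,s'\in S$, put $D(s,s'):=\{i:s_i\neq s_i'\}$.

The reason for the choice (5) is that a point close to one corner strictly satisfies the constraint attached to any other corner:

$$i\in D(s,s')\ \text{ and }\ d_i(x;s)<\eta\quad\Longrightarrow\quad\Phi_i(x;s')<0. \tag{6}$$

Indeed, if $s_i'\ge s_i+\eta$, then $G_i(x)-t-s_i'<0<H_i(x)-t+s_i'$. Both signs are reversed if $s_i'\le s_i-\eta$.

**Definition 4.1** A shift $s\in S$ is **regular** if $v(s)=+\infty$, or if both of the following hold:

- (R1) for every $C\subseteq\{1,\dots,q\}$ there is $s'\in S$ with $D(s,s')=C$ and $v(s')\ge v(s)$;
- (R2) $v_\eta(s)=v(s)$.

**Lemma 4.1** *Every $(N,\eta)$-grid contains at least $(N-1)^q$ regular shifts.*

*Proof* Consider the functions $w:S\to\mathbb R$ whose sum along every line parallel to an axis is zero. They form a tensor product of $q$ spaces of dimension $N-1$. If the lemma fails, some non-zero such $w$ vanishes at all regular shifts. Let $T$ be its support. Then $T$ contains no regular shift, and in particular $v$ is finite on $T$.

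An axis-parallel line that meets $T$ meets it at least twice. By changing one coordinate at a time, we find for all $s\in T$ and all $C$ some $s'\in T$ with $D(s,s')=C$. Hence every minimizer of $v$ on $T$ satisfies (R1).

Let $s$ be such a minimizer and take $x\in\mathrm{Sol}_U(s)$. Put $C=\{i:d_i(x;s)<\eta/2\}$ and choose $s'\in T$ with $D(s,s')=C$. By (6), $x$ is feasible for $R_t(s')$. By the triangle inequality, $d_i(x;s')\ge\eta/2$ for all $i$. Therefore

$$v(s')\le v_\eta(s')\le f(x)=v(s)\le v(s').$$

So $s'$ satisfies (R2). It also minimizes $v$ on $T$, and hence satisfies (R1). Thus $s'\in T$ is regular, a contradiction. □

**Lemma 4.2** *For every $N\ge2$ there is a Borel set $E_N(U)\subseteq\,]-t,t[^q$ of measure at least $(1-1/N)^q(2t)^q$, each point of which is regular in some $(N,2t/N)$-grid.*

*Proof* Put $\eta=2t/N$. The grids $a+\eta\{0,\dots,N-1\}^q$, with $a\in\,]-t,-t+\eta[^q$, are pairwise disjoint. Let $E_N(U)$ be the set of their regular points. It is a Borel set because $v$ and $v_\eta$ are Borel functions. Integrating the count of Lemma 4.1 over $a$ shows that its measure is at least $(N-1)^q\eta^q$. □

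**Lemma 4.3** *Let MPCC-CPLD hold at $x^*$, and take $V,\kappa,t^*$ from Lemma 2.1. Let $t\le t^*$ and $U\subset V$, and let $s$ be regular in an $(N,\eta)$-grid. Then every $x\in\mathrm{Sol}_U(s)\cap\operatorname{int}U$ is a KKT point of $R_t(s)$, with a multiplier satisfying*

$$\|(\nu^g,\nu^h,\nu^G,\nu^H)\|\le\kappa,\qquad\|\nu^\Phi\|\le\kappa/\eta. \tag{7}$$

*Proof* We first remove the constraints whose corner is close to $x$. Put $C=\{i:d_i(x;s)<\eta\}$ and take $s'$ from (R1). By (6), $x$ is feasible for $R_t(s')$, and the constraints $\Phi_i(\cdot\,;s')\le0$, $i\in C$, are inactive at $x$. Since $v(s')\ge v(s)=f(x)$, we have $x\in\mathrm{Sol}_U(s')$. So $x$ is a local minimizer of the program obtained by deleting these constraints. That program is the same for $s$ and $s'$.

Now let $i\notin C$ and $\Phi_i(x;s)=0$. Exactly one argument of $\varphi$ vanishes. By symmetry, suppose that $G_i(x)=\alpha_i$, and let $\sigma$ be the sign of $H_i(x)-\beta_i$. Near $x$, the constraint is equivalent to the bound $\sigma(G_i-\alpha_i)\le0$, and

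$$\nabla\Phi_i(x;s)=d_i(x;s)\,\sigma\nabla G_i(x).$$

Replace each such constraint by the corresponding bound.

By Lemma 2.1(1), every active constraint function of the resulting program equals $\pm F_l$ plus a constant, with the sign $+$ for the components of $g$. Each $l$ occurs at most once, since $\alpha_i,\beta_i>-\bar t$. By Lemma 2.1(2), this program satisfies CPLD at $x$. It therefore has a multiplier, which has norm at most $\kappa$ after applying Lemma 2.1(3).

Divide the multipliers of the new bounds by $d_i(x;s)\ge\eta$, and set $\nu_i^\Phi=0$ for the other indices. This gives (7). □

### 4.2 Existence under Weak Constraint Qualifications

We can now state the main result.

**Theorem 4.1** *Let $x^*$ be a strict local minimizer of (2) satisfying MPCC-MFCQ. For $\varphi_{KS}$, MPCC-CPLD is enough. There are a closed ball $U$ centered at $x^*$ and constants $\kappa,t_0>0$ such that the following statements hold for $0<t\le t_0$, $0\le\bar t\le t_0$ and $N\ge2$.*

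1. *For every shift $s$, the set $\mathrm{Sol}_U(s)$ is non-empty and lies in $\operatorname{int}U$. It tends to $\{x^*\}$ as $(t,\bar t)\to0$, uniformly in $s$.*
2. *In every $(N,\eta)$-grid there are at least $(N-1)^q$ shifts $s$ for which all points of $\mathrm{Sol}_U(s)$ are KKT points of $R_t(s)$, with multipliers satisfying (7).*
3. *If $s$ is uniformly distributed in $]-t,t[^q$, the same conclusion holds with $\eta=2t/N$ on an event of probability at least $(1-1/N)^q$.*

*Proof* Choose $U\subset V$ such that $x^*$ is the only minimizer of (2) in $U$. Let $(t_k,\bar t_k)\to0$, and let the shifts $s^k$ be arbitrary. We claim that the subproblems have feasible points converging to $x^*$.

For $\varphi_{KS}$, the point $x^*$ itself is feasible. For $\varphi_{KDB}$, consider the system

$$g(x)\le0,\quad h(x)=0,\quad G_i(x)=\alpha_i\ \text{ if }G_i(x^*)=0,\quad H_i(x)=\beta_i\ \text{ if }H_i(x^*)=0.$$

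At $c=0$ it satisfies MFCQ at $x^*$. By Robinson's stability theorem [17], it has a solution within $O(\|c\|)$ of $x^*$ for all small $c$. This solution is feasible for (4), which proves the claim.

Hence $\mathrm{Sol}_U(s^k)\neq\emptyset$ for large $k$. Every cluster point of these sets lies in $U$, is feasible for (2) and has value at most $f(x^*)$, so it equals $x^*$. Since the sequences were arbitrary, statement 1 holds for some $t_0\le t^*$. Statements 2 and 3 now follow from Lemmas 4.1–4.3. □

For $N=2$, one of the $2^q$ shifts in $\{-t/2,t/2\}^q$ gives $\|\nu^\Phi\|\le\kappa/t$. For $N=2q$, a single random shift gives $\|\nu^\Phi\|\le\kappa q/t$ with probability at least $1/2$.

Statement 3 is sharp up to the value of $\kappa$. For the sum of $q$ copies of Example 3.1 in separate variables, $\|\nu^\Phi\|\le N/t$ holds with probability exactly $(1-1/N)^q$.

The next result covers all local minimizers of the subproblem near $x^*$.

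**Theorem 4.2** *Let MPCC-CPLD hold at a feasible point $x^*$. There are an open ball $V$ centered at $x^*$ and $t^*>0$ such that, for all $0<t\le t^*$, all $\bar t\ge0$ and almost every shift $s$:*

1. *every local minimizer of $R_t(s)$ in $V$ is a KKT point;*
2. *if $x^*$ satisfies MPCC-MFCQ (resp. MPCC-LICQ), then every strict local minimizer of $R_t(s)$ in $V$ satisfies MFCQ (resp. LICQ).*

*Proof* Take $V$ and $t^*$ from Lemma 2.1. Under MPCC-LICQ, shrink $V$ so that the gradients $\nabla F_l$ remain independent. Consider the countably many closed balls $U\subset V$ with rational center and radius. By Lemma 4.2, almost every $s$ lies in $\bigcup_NE_N(U)$ for all these balls. Fix such an $s$.

A local minimizer $x\in V$ belongs to $\mathrm{Sol}_U(s)\cap\operatorname{int}U$ for one of the balls, so Lemma 4.3 gives statement 1.

If $x$ is strict, choose the ball so that $\mathrm{Sol}_U(s)=\{x\}$. Then (R2) gives $d_i(x;s)>0$ for all $i$. As in Lemma 4.3, the active gradients are non-zero multiples of gradients $\nabla F_l(x)$ with distinct indices. Statement 2 follows from Lemma 2.1(2) and the choice of $V$. □

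**Corollary 4.1** *Let $x^*$ and $U$ be as in Theorem 4.1, let $t_k\downarrow0$, and let $\bar t_k=\theta t_k$ with $\theta\ge0$. In each of the following cases, the points $x^k\in\mathrm{Sol}_U(s^k)$ are KKT points for all large $k$ and converge to $x^*$.*

1. *We take $s^k=t_k\sigma$, for almost every fixed $\sigma\in\,]-1,1[^q$.*
2. *The data are polynomials and $s_i^k=t_k^{e_i}$, where $e_i>1$ and $1,e_1,\dots,e_q$ are linearly independent over $\mathbb Q$.*

*Proof* Convergence is Theorem 4.1(1). Case 1 follows from Theorem 4.2, since a countable union of null sets is null.

In case 2, consider the pairs $(t,s)$, with $t\le t^*$ and $\bar t=\theta t$, for which Theorem 4.2(1) fails. They form a semialgebraic set by the Tarski–Seidenberg theorem, and a null set by Fubini's theorem. A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial $Q$. The function $Q(t,t^{e_1},\dots,t^{e_q})$ is a non-trivial combination of distinct powers of $t$, so it has no zero for small $t>0$. □

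Thus one explicit one-parameter regularization serves all polynomial problems covered by Theorem 4.1.

### 4.3 Existence without Constraint Qualification

Without a CQ, the ordinary constraints must be perturbed too. Put $\bar g=(g,h,-h,-G,-H)$. For a parameter $\pi=(\alpha,\beta,u)$ with arbitrary real entries, consider

$$\min_x f(x)\ \text{ s.t. }\ \bar g(x)\le u,\quad \varphi(G_i(x)-\alpha_i,H_i(x)-\beta_i)\le0,\quad i=1,\dots,q. \tag{8}$$

The right-hand sides of the regularized constraints remain zero, so the result of [12] does not apply directly.

**Theorem 4.3** *For almost every $\pi$, every local minimizer of (8) is a KKT point.*

*Proof* As before, it suffices to fix a closed ball $U$ and to treat the minimizers over $U$ that lie in its interior. Let $v(\pi)$ be the optimal value over $U$, truncated from above at $1+\max_Uf$.

Choose for each $i$ one of the quadrants that form $\{\varphi\le0\}$. The truncated value function of the resulting program is bounded and, after reflecting some coordinates, non-decreasing in each coordinate. Such a function is differentiable almost everywhere [18]. Since $v$ is the minimum of finitely many of them,

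$$\limsup_{\pi'\to\pi}\frac{|v(\pi')-v(\pi)|}{\|\pi'-\pi\|}<\infty$$

for almost every $\pi$. By Stepanov's theorem [19, 3.1.9], this implies that $v$ is differentiable almost everywhere.

Let $v$ be differentiable at $\pi$, and let $x\in\operatorname{int}U$ be a minimizer over $U$. Every $y\in U$ is feasible for the parameter

$$\pi(y)=\pi+\big(G(y)-G(x),\,H(y)-H(x),\,\bar g(y)-\bar g(x)\big).$$

Hence $f(y)\ge v(\pi(y))$, with equality at $y=x$. Differentiating gives

$$\nabla f(x)=\sum_i\big(\partial_{\alpha_i}v\,\nabla G_i(x)+\partial_{\beta_i}v\,\nabla H_i(x)\big)+\sum_j\partial_{u_j}v\,\nabla\bar g_j(x). \tag{9}$$

Moreover, $\pi$ maximizes $v$ among the parameters for which $x$ is feasible. Thus $\partial_{u_j}v\le0$, with equality if $\bar g_j(x)<u_j$. For the $i$-th pair there are two cases.

- If $\Phi_i$ is inactive or $x$ is at the corner, then $\alpha_i$ and $\beta_i$ can each be moved separately in both directions. So $\partial_{\alpha_i}v=\partial_{\beta_i}v=0$, and we set $\nu_i^\Phi=0$.
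- Otherwise $\Phi_i$ is active and $\nabla\varphi\neq0$. The multiplier rule gives $(\partial_{\alpha_i}v,\partial_{\beta_i}v)=-\nu_i^\Phi\nabla\varphi$ with $\nu_i^\Phi\ge0$.

Substituting in (9) gives the KKT conditions. □

**Corollary 4.2** *Let $x^*$ be any strict local minimizer of (2), and let $\varphi=\varphi_{KS}$. For small $t$ and almost every $\pi$ with $0<\alpha_i,\beta_i<t<u_j<2t$, program (8) has a KKT point, and these points tend to $x^*$ as $t\to0$. The same holds for $\varphi_{KDB}$ if (2) is first written with slack variables $y_G=G(x)$ and $y_H=H(x)$.*

*Proof* In the first case $x^*$ is feasible for (8). In the second, $(x^*,G(x^*)+\alpha,H(x^*)+\beta)$ is feasible. As in Theorem 4.1, the minimizers over a small closed ball converge to the strict local minimizer. Theorem 4.3 applies to them. □

## 5 Optimality of the Number of Shifts

We now show that Theorem 4.1(2) cannot be improved by any other list of shifts chosen independently of the problem.

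**Theorem 5.1** *Let $q,L\ge1$ and $\bar t_k\ge0$. Let $P_k$ be sets of $L$ corner vectors whose entries tend to zero as $k\to\infty$. Assume one of the following:*

- *(a) for each $k$, the elements of $P_k$ have the form (5) with a common $t$;*
- *(b) $\varphi=\varphi_{KDB}$ and $L<2^q$.*

*Then there is a program (2) with $q$ complementarity constraints, $C^\infty$ data, MPCC-MFCQ at all feasible points and a unique global minimizer $x^*$, which has the following property. For infinitely many $k$ and all but at most $(L^{1/q}-1)^q$ vectors $c\in P_k$, the program $R(c)$ has a unique global minimizer, and this minimizer is not a KKT point. These minimizers tend to $x^*$.*

For $L=N^q$ the bound equals $(N-1)^q$. For $L<2^q$ it is less than one, so the whole list fails. In particular, polynomial data cannot be replaced by $C^\infty$ data in Corollary 4.1(2).

We begin with a combinatorial lemma. Put

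$$K(c):=\{z\in(\mathbb R^2)^q:\varphi(z_i-c_i)\le0\text{ for all }i\}.$$

**Lemma 5.1** *Let $P$ be a family of $L$ corner vectors, repetitions allowed, with entries in $]0,T[$, that satisfies (a) or (b). There are points $z^1,\dots,z^J\in\,]0,T]^{2q}$, with $J\le L$, each carrying a label in $\{1,\dots,q\}$, such that:*

1. *every $c\in P$ has a first index $j(c)$ with $z^{j(c)}\in K(c)$;*
2. *all but at most $(L^{1/q}-1)^q$ members $c$ are* trapped, *meaning that $z^{j(c)}_i=c_i$ for the label $i$ of $z^{j(c)}$.*

*Proof* Let $\tau>0$ be smaller than all entries. The point $(\tau,T)$ satisfies the constraint of every corner. We say that $\zeta\in\,]0,T]^2$ *selects* the members with $\varphi(\zeta-c_1)\le0$.

In any subfamily, the members with the largest $\alpha_1$ are exactly those selected by $(\max\alpha_1,T)$. Likewise, $(T,\max\beta_1)$ selects those with the largest $\beta_1$. For $\varphi_{KDB}$, the points $(\min\alpha_1,\tau)$ and $(\tau,\min\beta_1)$ select those with the smallest $\alpha_1$ and the smallest $\beta_1$.

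We build the list by induction on $q$. While the remaining members do not all have the same $c_1$, we take a proper subfamily $Q$ of them selected by one of these points $\zeta$. We take a list for $Q$ in the pairs $2,\dots,q$, give each of its points the first component $\zeta$, append these points and remove $Q$. If $q=1$, we simply append $\zeta$ with label 1. The appended points lie in no $K(c)$ with $c$ still remaining.

When the remaining members share $c_1$, we append $(c_1,(\tau,T),\dots,(\tau,T))$ with label 1, which traps them all. The list has at most $L$ points. It remains to choose the subfamilies $Q$.

In case (b), at each step $\alpha_1$ or $\beta_1$ is not constant, so two disjoint subfamilies can be selected. One of them has fewer than $2^{q-1}$ members. This forces $q\ge2$, and all its members are trapped by induction.

In case (a), group the members by $s_1$. At each step both extreme groups can be selected, so we can keep a group of maximal size $w$ until the end. For $q=1$, at most $L-1$ members are not trapped. For $q\ge2$, every removed group has at most $w$ members. By induction, the proportion of members that are not trapped is at most

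$$\Big(1-\frac wL\Big)\big(1-w^{-1/(q-1)}\big)^{q-1}\le\big(1-L^{-1/q}\big)^q.$$

Here we used $\prod_i(1-a_i)\le\big(1-(\prod_ia_i)^{1/q}\big)^q$ for $a\in[0,1]^q$, which follows from two applications of the arithmetic-geometric mean inequality. □

*Proof of Theorem 5.1* We first construct a program whose objective has a well at each point of the lists, with deeper wells for earlier points. We then identify its minimizers.

*Construction of the program.* Let $\psi_0(y)=e^{-1/y^2}$, with $\psi_0(0)=0$. Take $\chi_1,\dots,\chi_L\in C^\infty(\mathbb R,[0,1])$ with disjoint compact supports in $]1,2[$, such that $\chi_j=1$ near some point $\omega_j$. For $l\ge1$, put $\chi_{lj}(y)=\chi_j(2^ly)$ and $y_{lj}=2^{-l}\omega_j$.

Starting from $\delta_0=1$ and $k_0=0$, proceed as follows for $l=1,2,\dots$

- Put $T_l=\min(\psi_0(2^{-l})/2,\ \delta_{l-1})$, and choose $k_l>k_{l-1}$ such that the entries of $P_{k_l}$ are less than $T_l$.
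- Let $z^{lj}$, $j\le J_l$, be the points given by Lemma 5.1. Let $e^{lj}\in(\mathbb R^2)^q$ equal $(1,1)$ in the labelled pair and zero elsewhere.
- Choose $\delta_l>0$ such that $(L+2)\delta_l$ is smaller than all coordinates of the $z^{lj}$ and all non-zero distances $\operatorname{dist}(z^{lj},K(c))$, $c\in P_{k_l}$.

In particular, $(L+2)\delta_l<T_l\le\delta_{l-1}$. Define

$$\gamma_{lj}(y)=z^{lj}+\delta_l(y-y_{lj})e^{lj},\qquad \psi_{lj}(y)=-\delta_l\Big(L+1-j+\frac{y-y_{lj}}2\Big),$$

$$\gamma=\sum_{l,j}\chi_{lj}\gamma_{lj},\qquad\psi=\psi_0+\sum_{l,j}\chi_{lj}(\psi_{lj}-\psi_0).$$

On $[2^{-l},2^{1-l}]$, each derivative of $\chi_{lj}$ grows at most like a power of $2^l$. The functions $\gamma_{lj}$, $\psi_{lj}$, $\psi_0$ and their derivatives decay there faster than every power of $2^{-l}$. So $\gamma$ and $\psi$ are $C^\infty$. In the variables $x=(z,y,\xi)$, consider

$$\min\ \xi+\psi(y)\ \text{ s.t. }\ -\xi\mathbb 1\le z-\gamma(y)\le\xi\mathbb 1,\quad 0\le z_{i,1}\perp z_{i,2}\ge0,\quad i=1,\dots,q. \tag{10}$$

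In a vanishing admissible combination of constraint gradients, the $\xi$-component forces the coefficients of the ordinary inequalities to be zero. The other gradients are distinct unit vectors. Hence MPCC-MFCQ holds at all feasible points.

*A lower bound.* Replace the complementarity constraints by $z\in K$, with $K$ closed. The objective is then at least $\Theta_K(y):=\operatorname{dist}(\gamma(y),K)+\psi(y)$. Outside the supports of the $\chi_{lj}$, $j\le J_l$, we have $\Theta_K\ge\psi_0$.

On the support of $\chi_{lj}$, we have $|y-y_{lj}|\le1/2$, $\psi_{lj}<0$ and $\|\gamma_{lj}\|\le2T_l\le\psi_0$. Therefore

$$\|\gamma-\gamma_{lj}\|\le(1-\chi_{lj})\psi_0\le\psi-\psi_{lj},$$

and so

$$\Theta_K(y)\ge\operatorname{dist}(\gamma_{lj}(y),K)+\psi_{lj}(y)>\operatorname{dist}(z^{lj},K)-(L+1)\delta_l. \tag{11}$$

If $K$ is the complementarity set, the right-hand side is positive. So $\Theta_K(y)>0$ for $y\neq0$. For $y=0$ the objective is $\xi\ge\|z\|$. Thus $x^*=0$ is the unique global minimizer of (10).

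*The minimizers of the subproblems.* Let $c\in P_{k_l}$ be trapped, and put $j=j(c)$ and $K=K(c)$. The point $\hat x=(z^{lj},y_{lj},0)$ is feasible for $R(c)$, with value $\hat v=-\delta_l(L+1-j)\le-\delta_l$. Outside the supports, $\Theta_K\ge0>\hat v$. On the support of $\chi_{l'j'}$ we use (11).

- If $l'<l$, every point of $K$ has a coordinate less than $T_l\le\delta_{l'}$. So $\operatorname{dist}(z^{l'j'},K)\ge(L+1)\delta_{l'}$ and $\Theta_K>0$.
- If $l'=l$ and $j'<j$, then $z^{lj'}\notin K$. So $\Theta_K>0$ by the choice of $\delta_l$.
- If $l'=l$ and $j'>j$, then $\Theta_K\ge\psi_{lj'}\ge\hat v+3\delta_l/4$.
- If $l'>l$, then $\Theta_K>-(L+1)\delta_{l'}>-\delta_l\ge\hat v$.
- If $(l',j')=(l,j)$, then $\operatorname{dist}(\gamma_{lj}(y),K)\ge\delta_l\max(y-y_{lj},0)$, because $c$ is trapped. So $\Theta_K(y)\ge\hat v+\delta_l|y-y_{lj}|/2$.

Hence every global minimizer of $R(c)$ has $y=y_{lj}$, and then $\xi=0$ and $z=z^{lj}$. So $\hat x$ is the only one, and it tends to $x^*$ as $l\to\infty$.

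*Absence of multipliers.* Differentiate at $\hat x$ in the direction $(\delta_le^{lj},1,0)$. The ordinary inequalities have derivative zero. So does $\Phi_i$ for the labelled pair, which is at its corner, and so do the other $\Phi_i$, whose arguments do not move. The lower bounds are inactive because $z^{lj}>0$. The objective has derivative $-\delta_l/2\ne0$. Therefore $\hat x$ is not a KKT point. □

## 6 Conclusions

We have shown that the lack of multipliers observed in [9] depends on the position of the corner. After almost any shift, the KDB and KS subproblems have multipliers at their local minimizers near a point satisfying MPCC-CPLD, which is also the condition used for their convergence. Near a strict local minimizer satisfying MPCC-MFCQ, the optimal guarantee for $N^q$ shifts is $(N-1)^q$ successes, and grids attain it.

Two limitations remain. First, shifting does not by itself exclude the spurious approximate stationary points described in [8]. Second, Theorem 5.1 concerns the global minimizers of the subproblems. We do not know how many shifts are needed if one only asks for some KKT point near $x^*$.
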